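# Pairs of Features Determine Concept Drift under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction · 2. Framing the Problem · 3. Toy Model · 4. Theory · 5. Conclusion · References · 6. Appendix

## 1. Introduction

This report proves that, under the manifold hypothesis, concept drift in high dimensions is determined by what happens to pairs of features. It also finds the scale at which this stops being true.

The starting point is a proposal of E. Nwobodo [1]: treat the features as nodes of a weighted network, and follow the network through time with unfolded adjacency spectral embedding (UASE) [2][3]. That work appeals to the manifold hypothesis and leaves open which discrepancy to place on the edges. A more basic question lies behind that one. Drift is any change in an $n$-dimensional distribution, while a network of features sees only two-dimensional marginals. How much is lost?

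Suppose that the reference distribution $P$ lies on a $k$-dimensional manifold observed through $n$ generic smooth features. Let $Q$ be **any** distribution on $\mathbb R^n$. We prove three things.

- If $W$ is the Wasserstein distance between $P$ and $Q$, and $\Delta_2$ is the average distance between their pair marginals, then
$$\Delta_2\le W\le C\left(\Delta_2^{\,c}+n^{-\alpha}\right)\qquad\text{for every }\alpha<\frac{2}{k-2},$$
with constants that do not depend on $n$ (Theorem 3).
- The exponent $2/(k-2)$ is sharp (Theorem 6). For groups of $r$ features it becomes $r/(k-r)$.
- If each window of data must be summarised by a single weighted network, the best exponent over all continuous discrepancies is $2/k$. Second moments attain it once one sine and one cosine of each feature have been appended (Theorem 7).

Section 2 defines these quantities, and Section 3 solves a linear model by hand. Section 4 states the general results, whose proofs are in the appendix.

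### 1.1 Why should pairs be enough?

In general they are not. The uniform distribution on $\{0,1\}^n$ has the same pair marginals as a distribution on at most $2n$ points. Even so, pairs are widely relied upon, both for mapping drift [5] and for modelling whole distributions [8]. Our results give a setting in which this is justified. Single features can never be enough, since they miss the replacement of $P$ by the product of its marginals.

#### 1.1.1 Difficulties

- Drift can move the data off the manifold. We have to deduce from pairs alone that $Q$ stays near it.
- There are about $n^2$ edges but only $n$ independent features. The sharp exponent requires the edges to be as informative as $n^2$ independent projections.
- A pair of nonlinear features folds the manifold onto the plane, so the Fourier slice argument of linear tomography is unavailable.

### 1.2 Existing methods

G. Webb et al. [5] describe drift through low-order marginals. I. Goldenberg and G. Webb [6] point to the shortage of drift measures for high-dimensional data. K. Levin [7] proves consistency of spectral embedding for correlation networks, and A. Kaleche [17] studies how fine a shift can be seen by moments.

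The closest mathematics is the Cramér–Wold theorem and its refinements [9][10], which use infinitely many linear projections. Finitely many leave a blind spot, which B. Logan [11] quantified in the plane. The dual problem is approximation by ridge functions. There, $N$ freely chosen linear maps from $\mathbb R^k$ to $\mathbb R^r$ give the rate $N^{-1/(k-r)}$ for one degree of smoothness. This is due to V. Maiorov [12] for $r=1$ and to P. Geuchen et al. [13] in general. For smooth nonlinear maps, A. Vitushkin and G. Henkin [14] give qualitative impossibility results.

To our knowledge, no earlier result gives the sharp rate for nonlinear features or for overlapping groups of them, or gives a dimension-free bound from pair marginals against an unrestricted $Q$.

We borrow several ideas:

- random Fourier features and their use in sketching distributions [15][16];
- treating an averaged Radon transform as a pseudodifferential operator [23];
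- repeatedly correcting a random approximation, as in the golfing scheme of D. Gross [18];
- locating a support by reconstruction error [25];
- using the Borsuk–Ulam theorem for lower bounds [19].

## 2. Framing the Problem

Write $P$ and $Q$ for the distributions of the $n$ features in two windows of time.

### 2.1 Measuring drift

For $x,y\in\mathbb R^n$, let
$$\varrho(x,y)=\frac1n\sum_{i=1}^n\big(|x_i-y_i|\wedge1\big),\qquad W(P,Q)=\inf\mathbb E\,\varrho(x,y),$$
where the infimum is over couplings of $x\sim P$ and $y\sim Q$. So $W$ measures how far a typical feature has to move. We use the same definition in every dimension, and write $W_1$ for the ordinary Wasserstein distance on a latent space.

### 2.2 The drift network

Let $P_I$ be the marginal of $P$ on $I\subset[n]$. The *drift network* gives the edge $\{i,j\}$ the weight $W(P_{ij},Q_{ij})$. Write $\deg_i$ for the average weight of the edges at node $i$, and set
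$$\Delta_r=\binom nr^{-1}\sum_{|I|=r}W(P_I,Q_I).$$
In particular, $\Delta_2$ is the mean edge weight. Restricting a coupling to subsets of the coordinates and averaging gives
$$\Delta_2\le\Delta_r\le W(P,Q)\qquad(2\le r\le n).\tag{1}$$

### 2.3 The Fourier covariance network

The drift network compares two windows directly, whereas UASE needs one network per window. For that purpose, draw independent frequencies $\omega_i$, equal to $2^j$ with probability $1/(j(j+1))$ for $j\ge1$, and keep them fixed over time. The *Fourier covariance network* is the second moment matrix of the $3n+1$ variables
$$1,\qquad x_i,\qquad\cos(\omega_ix_i),\qquad\sin(\omega_ix_i)\qquad(i\in[n]).$$
Each pair $\{i,j\}$, together with the constant, picks out a $7\times7$ block. The discrepancy of the pair is the largest change in an entry of this block between $P$ and $Q$. Let $\Delta_{\rm cov}$ be its average over all pairs.

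## 3. Toy Model

### 3.1 Linear factors

Let $x_i=\langle a_i,u\rangle$, where $u\in[-1,1]^k$, $k\ge3$, and the loadings $a_i$ are independent standard normal vectors. Ordinary covariance sees only the covariance of $u$, however many features there are. Pair marginals see much more.

### 3.2 Results

**Proposition 1.** *Consider all $P$ arising from this model, and all $Q$ on $\mathbb R^n$ with the same pair marginals as $P$. Almost surely, the supremum of $W(P,Q)$ is of exact order $n^{-2/(k-2)}$ as $n\to\infty$.*

*Proof.* Let $\mu$ be the law of $u$ under $P$. Since second moments agree, $Q$ is supported on the range of the loading matrix. It is therefore the image of a law $\nu$ on $\mathbb R^k$. The first $k$ one-dimensional marginals confine $\nu$ to a bounded set that does not depend on $n$.

The polynomial $\xi\mapsto\int\langle\xi,u\rangle^\ell\,d(\mu-\nu)$ vanishes on every plane $\operatorname{span}(a_i,a_j)$. Put $b=\lfloor(n/2)^{1/(k-2)}\rfloor$. We claim that no non-zero polynomial of degree less than $b^2$ can do this.

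The claim says that a matrix whose entries are polynomials in the loadings has full column rank. It therefore holds almost surely if it holds for one choice of loadings. Choose loadings that include $(1,0,z)$ and $(0,1,z)$ for all $z\in[b]^{k-2}$. The planes then contain every point $(s,t,sz+tz')$. When $s/t$ is irrational, $sz+tz'$ runs over a product grid with $b^2$ values in each coordinate. So the polynomial vanishes on $\{(s,t)\}\times\mathbb R^{k-2}$, and hence everywhere.

Thus $\mu$ and $\nu$ share all moments of degree less than $b^2$. Jackson's approximation theorem [24] gives $W_1(\mu,\nu)\le C/b^2$, and $W(P,Q)\le n^{-1}\sum_i|a_i|\,W_1(\mu,\nu)$.

For the lower bound, a positive fraction of the $a_i$ lie near each coordinate vector. On the cube, $\varrho$ therefore dominates a constant multiple of the latent distance. Now apply Lemma 14 with $q=1$. □

### 3.3 What's next?

The gain came from a sumset: two sets of size $b$ produced $b^2$ values. For curved manifolds and nonlinear features this algebra is unavailable, and we replace it with estimates for random operators.

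## 4. Theory

### 4.1 Smooth latent feature model

Let $M$ be a compact connected Riemannian manifold without boundary, with dimension $k\ge3$ and distance $d$. As in the latent metric model of N. Whiteley et al. [4], the features are random functions on the latent space.

**Definition 2** (Smooth latent feature model)**.** *The features $f_1,f_2,\dots$ are independent copies of a random function $f\in C^\infty(M)$ with the following properties.*

- *(Smoothness) $\mathbb E\|f\|_{C^s}^2<\infty$ for every $s$.*
- *(Richness) We can write $f=\langle g,\phi\rangle+\tilde f$. Here $g\in\mathbb R^p$ is independent of $\tilde f$ and has a continuous positive density $\pi_0$. The map $\phi:M\to\mathbb R^p$ is a fixed smooth embedding with $\phi(u)-\phi(v)\notin d\phi(T_vM)$ whenever $u\ne v$.*

*Write $F=(f_1,\dots,f_n)$. The data manifold is $\mathcal M=F(M)$, and $\sigma(P)=\mathbb E_P\,\varrho(x,\mathcal M)$ measures how far $P$ is from lying on it.*

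Richness is a genericity condition. For any embedding $\psi$, the map $\phi=(\psi,|\psi|^2)$ qualifies. So an arbitrarily small random perturbation makes any smooth feature distribution rich.

The model also includes every smooth centred Gaussian field with unit variance and $\operatorname{Var}(f(u)-f(v))\ge c\,d(u,v)^2$. Its canonical feature map $\Phi$ takes values in a unit sphere, so $\Phi(u)-\Phi(v)$ is at distance at least $c\,d(u,v)^2/2$ from the tangent space at $v$. This property survives $C^2$-small changes, so a long enough part of the Karhunen–Loève expansion can serve as $\langle g,\phi\rangle$.

Some such condition is needed. If every feature on the 3-torus is $\cos u_l$ or $\sin u_l$ for some $l$, then no pair distinguishes the densities $1$ and $1+\cos u_1\cos u_2\cos u_3$.

### 4.2 Pairs determine the drift

**Theorem 3** (Completeness)**.** *Let $2\le r<k$, $0<\alpha<r/(k-r)$ and $\varepsilon>0$. There is $c>0$ depending only on $k$, and $C<\infty$ independent of $n$, with the following property. For every $n\ge r$, with probability at least $1-\varepsilon$ over the features,*
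$$\Delta_r\le W(P,Q)\le C\left\{n^{-\alpha}+\big(\Delta_r+\sigma(P)\big)^c\right\}$$
*simultaneously for all distributions $P,Q$ on $\mathbb R^n$.*

The drift may be chosen after seeing the features, and neither distribution needs a density. Computing $\Delta_r$ requires no knowledge of $M$, $k$ or $F$.

The next two results take $r=2$ and $P$ supported on $\mathcal M$, and hold with the same probability. The first says that, when the overall drift is small, only features of high degree can have moved far.

**Proposition 4** (Localisation)**.** *There are $s,b,C$, independent of $n$, such that for every $Q$ and every $\eta\in[n^{-\alpha},1]$, one coupling of $P$ and $Q$ satisfies*
$$\mathbb E\big(|x_i-y_i|\wedge1\big)\le C\big(1+\|f_i\|_{C^s}\big)\Big(\eta+\eta^{-b}\sqrt{\Delta_2+\deg_i}\Big)\qquad\text{for all }i.$$

**Corollary 5** (Detection)**.** *Compute $\hat\Delta_2$ from the empirical distributions of $m$ independent observations in each window. There are $C',C''$, independent of $n$ and $m$, such that the test $\hat\Delta_2>C'm^{-1/4}$ errs with probability at most $e^{-\sqrt m}$, both when $Q=P$ and when $W(P,Q)\ge C''(n^{-\alpha}+m^{-c/4})$.*

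### 4.3 The exponent is sharp

**Theorem 6** (Invisible drift)**.** *Let $2\le r<k$, $\alpha>r/(k-r)$ and $D>0$. Almost surely, for all large $n$, there are $P,Q$ with identical $r$-wise marginals such that*
$$\sigma(P),\ \sigma(Q)\le n^{-D}\qquad\text{and}\qquad W(P,Q)\ge n^{-\alpha}.$$
*If the features are polynomials of bounded degree in some fixed chart, we can take $\sigma(P)=\sigma(Q)=0$ and $W(P,Q)\ge c'n^{-r/(k-r)}$.*

Taking $D$ large shows that Theorem 3 fails beyond its stated exponent, in every model covered by Definition 2.

### 4.4 Choosing the discrepancy

**Theorem 7** (An optimal network)**.**

*(i) Let $0<\alpha<2/k$ and $\varepsilon>0$. There are $c,C>0$ such that, for every $n\ge2$, with probability at least $1-\varepsilon$ over the features and frequencies,*
$$W(P,Q)\le C\big(n^{-\alpha}+\Delta_{\rm cov}^{\,c}\big)$$
*for all $P$ supported on $\mathcal M$ and all $Q$ with finite second moments.*

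*(ii) There is $c'>0$ such that the following holds almost surely for all large $n$. Any map from distributions on $\mathcal M$ to $\mathbb R^L$ that is continuous in total variation takes the same value at some $P,Q$ with $W(P,Q)\ge c'L^{-1/k}$.*

A weighted network on $O(n)$ nodes has $L=O(n^2)$. So no continuous discrepancy improves on the exponent of the Fourier covariance network. Part (ii) also bounds the cost of visualisation. A continuous embedding of each window, with a fixed number of coordinates per feature, misses some drift of order $n^{-1/k}$.

## 5. Conclusion

Under the manifold hypothesis, a network of generic features retains all drift down to the scale $n^{-2/(k-2)+o(1)}$. Its mean edge weight controls the total drift, and its degrees control the movement of individual features. When one network per window is required, the best scale is $n^{-2/k+o(1)}$, and a small change to covariance reaches it.

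Three matters remain open. We have not optimised the Hölder exponent $c$, so Corollary 5 is not claimed to be minimax. We have removed the $o(1)$ only in the linear model. Finally, observation noise enters our bound through $\sigma(P)^c$, which is useful only when the noise is small. Adding the same independent Gaussian noise distribution to both windows does not affect whether $\Delta_2=0$, but we have not determined the resulting rate of stability.

## References

[1] E. Nwobodo, *Using ideas from network theory to detect concept drift*, Level 6 project, University of Bristol, 2024.

[2] A. Jones & P. Rubin-Delanchy, *The multilayer random dot product graph*, 2021. arXiv: 2007.10455.

[3] I. Gallagher, A. Jones & P. Rubin-Delanchy, *Spectral embedding for dynamic networks with stability guarantees*, 2022. arXiv: 2106.01282.

[4] N. Whiteley, A. Gray & P. Rubin-Delanchy, *Statistical exploration of the manifold hypothesis*, 2024. arXiv: 2208.11665.

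[5] G. I. Webb, L. K. Lee, B. Goethals & F. Petitjean, 'Analyzing concept drift and shift from sample data,' *Data Mining and Knowledge Discovery*, 32, 2018.

[6] I. Goldenberg & G. I. Webb, 'Survey of distance measures for quantifying concept drift and shift in numeric data,' *Knowledge and Information Systems*, 60, 2019.

[7] K. Levin, *Adjacency spectral embeddings of correlation networks*, 2026. arXiv: 2602.21055.

[8] E. Schneidman, M. J. Berry, R. Segev & W. Bialek, 'Weak pairwise correlations imply strongly correlated network states in a neural population,' *Nature*, 440, 2006.

[9] H. Cramér & H. Wold, 'Some theorems on distribution functions,' *Journal of the London Mathematical Society*, 11, 1936.

[10] J. A. Cuesta-Albertos, R. Fraiman & T. Ransford, 'A sharp form of the Cramér–Wold theorem,' *Journal of Theoretical Probability*, 20, 2007.

[11] B. F. Logan, 'The uncertainty principle in reconstructing functions from projections,' *Duke Mathematical Journal*, 42, 1975.

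[12] V. E. Maiorov, 'On best approximation by ridge functions,' *Journal of Approximation Theory*, 99, 1999.

[13] P. Geuchen, P. Salanevich, O. Schavemaker & F. Voigtlaender, *On best approximation by multivariate ridge functions with applications to generalized translation networks*, preprint, 2024.

[14] A. G. Vitushkin & G. M. Henkin, 'Linear superpositions of functions,' *Russian Mathematical Surveys*, 22, 1967.

[15] A. Rahimi & B. Recht, 'Random features for large-scale kernel machines,' *Advances in Neural Information Processing Systems*, 20, 2007.

[16] R. Gribonval, G. Blanchard, N. Keriven & Y. Traonmilin, 'Compressive statistical learning with random feature moments,' *Mathematical Statistics and Learning*, 3, 2020.

[17] A. Kaleche, *How fine a change can moments see? A scale law for detecting distribution shift, with a kernel calibration rule*, 2026. arXiv: 2608.01268.

[18] D. Gross, 'Recovering low-rank matrices from few coefficients in any basis,' *IEEE Transactions on Information Theory*, 57, 2011.

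[19] R. DeVore, R. Howard & C. Micchelli, 'Optimal nonlinear approximation,' *Manuscripta Mathematica*, 63, 1989.

[20] M. Zworski, *Semiclassical Analysis*. American Mathematical Society, 2012.

[21] S. Dyatlov & M. Zworski, *Mathematical Theory of Scattering Resonances*. American Mathematical Society, 2019.

[22] M. Rudelson, 'Random vectors in the isotropic position,' *Journal of Functional Analysis*, 164, 1999.

[23] V. Guillemin & S. Sternberg, *Geometric Asymptotics*. American Mathematical Society, 1977.

[24] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[25] H. Hoffmann, 'Kernel PCA for novelty detection,' *Pattern Recognition*, 40, 2007.

## 6. Appendix

We select $N\le n$ features, called *anchors*. Section 6.3 shows that sums of functions of a few anchors approximate every Lipschitz function on $M$, which controls drift along the manifold. Section 6.4 shows that additive equations cut out the manifold. The squares of these equations involve only pairs, which controls drift away from it.

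### 6.1 Standard tools and notation

Constants may depend on the model and on fixed parameters, but never on $n$, $N$ or the scale $h\in(0,1]$. We take $N$ sufficiently large throughout. *Dyadic* means an integer power of two.

For kernels on $M\times M$, $\odot$ is the pointwise product and $\|\cdot\|$ is the operator norm on $L^2(M)$. Schur's test gives $\|A\|\le\sup_u\int|A(u,v)|\,dv$ for Hermitian $A$.

**Smoothing.** Let $\mathcal L\ge0$ be the Laplace–Beltrami operator. Fix a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and set $\Pi_h=\chi(h^2\mathcal L)$. The spectral theorem and Sobolev embedding give
$$\|\psi-\Pi_h\psi\|_\infty\le C_sh^{s-k}\|\psi\|_{C^s}\quad(s\ge k),\qquad\|\Pi_h\psi\|_{C^s}\le C_sh^{-s-k}\|\psi\|_{L^2}.\tag{2}$$

**Semiclassical operators.** Suppose a kernel $T_h$ is $O(h^\infty)$ away from the diagonal, with all derivatives. Suppose also that in local coordinates, including the volume density, it equals $h^{-k}K(h,u,(u-v)/h)$, where $K(h,u,z)$ is smooth up to $h=0$ and all its derivatives decay rapidly in $z$. Then $T_h$ is a semiclassical pseudodifferential operator with principal symbol $\int K(0,u,z)e^{-\mathrm iz\cdot\xi}\,dz$.

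We use the functional calculus and elliptic parametrix ([20], Theorem 14.9; [21], Proposition E.32) in the following form.

- If the symbol of $T_h$ does not vanish on $\{|\xi|\le2\}$, there is $B_h$ with $T_hB_h=\Pi_h+O(h^\infty)$.
- If it does not vanish on $\{1/2\le|\xi|\le2\}$, there is $B_h$ with $T_hB_h=\Pi_h-\Pi_{2h}+O(h^\infty)$.

The remainders are uniform bounds on kernels. For every $J$,
$$|B_h(u,v)|+|\Pi_h(u,v)|\le C_Jh^{-k}\big(1+d(u,v)/h\big)^{-J}.\tag{3}$$
Hence $B_h$ is uniformly bounded on $L^2$ and $L^\infty$. Since $\Pi_h1=1$, we also have $\|\psi-\Pi_h\psi\|_\infty\le Ch$ for 1-Lipschitz $\psi$.

**Rudelson's inequality** [22]**.** Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite matrices of dimension at most $e^q$, where $q\ge\max(2,\log N)$. Suppose $\|\mathbb EX_1\|\le a$, and put $y=(\mathbb E\|X_1\|^q)^{1/q}$. Then
$$\Big(\mathbb E\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|^q\Big)^{1/q}\le C\Big(\sqrt{qay/N}+qy/N\Big).\tag{4}$$
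Indeed, call the left side $z$. Symmetrisation, the noncommutative Khintchine inequality and $\sum X_i^2\preceq\max_i\|X_i\|\sum X_i$ give $z\le C\sqrt{qy(a+z)/N}$.

### 6.2 Random kernels

A *probe* consists of three fixed objects:

- a weight $\beta(f)=b(g)\pi_0(g)^{-1}\mathbf 1\{\tilde f\in\mathcal U\}\in[0,1]$, where $b\in C_c^\infty(\mathbb R^p)$, and $\mathcal U$ has positive probability and is bounded in every $C^s$;
- a smooth $\zeta:\mathbb R\to[0,1]$ with bounded derivatives;
- a probability measure $w$ on $[1/2,2]$.

Such sets $\mathcal U$ exist, because we can choose a bound on $\|\tilde f\|_{C^s}$ that fails with probability at most $2^{-s-2}$. The kernel of a probe is
$$A^f(u,v)=\beta(f)\,\zeta(f(u))\,\zeta(f(v))\int e^{\mathrm i\tau(f(u)-f(v))/h}\,w(d\tau).$$
It is positive semidefinite, bounded by $1$ and $C/h$-Lipschitz. Let $\bar A=\mathbb EA^f$. Let $\kappa_u$ be the law of the covector $\tau\,df(u)$, with $\tau\sim w$, weighted by $\beta(f)\zeta(f(u))^2$.

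**Lemma 8.** *For every $J$, $|\bar A(u,v)|\le C_J(1+d(u,v)/h)^{-J}$. For any $r\ge1$ probes, $T_h=h^{-k}\bar A_1\odot\dots\odot\bar A_r$ is a semiclassical operator. Its principal symbol at $u$ is $(2\pi)^k$ times the density of $\kappa_{1,u}*\dots*\kappa_{r,u}$.*

*Proof.* Fix $\tilde f\in\mathcal U$ and $\tau$, and integrate over $g$. The result is
$$e^{\mathrm i\tau(\tilde f(u)-\tilde f(v))/h}\;\hat b_{u,v}\big(\tau(\phi(u)-\phi(v))/h\big),$$
where $\hat b_{u,v}$ is the Fourier transform in $g$ of $b(g)\zeta(f(u))\zeta(f(v))$. This is a Schwartz function that depends smoothly on $(u,v)$, uniformly in $\tilde f$. Since $|\phi(u)-\phi(v)|\ge c\,d(u,v)$, we obtain the stated bound and the required decay away from the diagonal.

In a chart, put $v=u-hz$. Both difference quotients are smooth up to $h=0$, with derivatives of polynomial growth in $z$. The one for $\phi$ has norm at least $c|z|$. So the kernel has the form in Section 6.1. At $h=0$, the factor $\bar A_l$ equals $\int e^{\mathrm i\xi\cdot z}\kappa_{l,u}(d\xi)$, and Fourier inversion gives the symbol. □

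**Lemma 9.** *(i) There is a probe with $\zeta=1$ and $w$ the point mass at $1$ such that any number of copies of it give a positive symbol on $\{|\xi|\le2\}$. We call it the basic probe.*

*(ii) For $2\le r<k$, there are finitely many $r$-tuples of probes whose symbols have a positive sum on $\{1/2\le|\xi|\le2\}$. Each tuple satisfies*
$$\|A_1^{f_1}\odot\dots\odot A_r^{f_r}\|\le Ch^r$$
*for all values of the features.*

*Proof.* (i) The affine map $g\mapsto df(u)$ is onto, with a right inverse that is bounded uniformly in $u$. Take $b$ positive on a sufficiently large ball. Then $\kappa_u$ has a positive density on $\{|\xi|\le2\}$, and so do its convolution powers.

(ii) Fix a set $\mathcal U_0$ as in the definition of a probe. Fix $\tilde f^0\in\mathcal U_0$ in the $C^1$-support of the law of $\tilde f$ restricted to $\mathcal U_0$. Given $v_0\in M$ and a non-zero covector $\xi_0$ at $v_0$, consider
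$$f_l^0=\langle g_l,\phi\rangle+\tilde f^0,\qquad F^0=(f_1^0,\dots,f_r^0),$$
with $(g_1,\dots,g_r)$ in the affine space on which $\sum_ldf_l^0(v_0)=\xi_0$.

We may add to any $g_l$ a vector normal to $\phi(M)$ at $\phi(v_0)$ without leaving this space. By richness, for $u\ne v_0$ this changes $f_l^0(u)-f_l^0(v_0)$ by any prescribed amount. So $(g_1,\dots,g_r,u)\mapsto F^0(u)-F^0(v_0)$ is a submersion for $u\ne v_0$. By parametric transversality, for almost every choice of the $g_l$, the map $F^0$ has full rank at every other point of the fibre through $v_0$. It also has full rank at $v_0$ for almost every choice, since $r\le k$ and $\xi_0\ne0$. Fix such a choice. Then $F^0(v_0)$ is a regular value.

Take $b_l$ to be a small bump around $g_l$, and $\zeta_l$ a small bump around $f_l^0(v_0)$. Take $\mathcal U$ to be $\mathcal U_0$ intersected with a much smaller $C^1$-ball around $\tilde f^0$. Let $w$ have a smooth density that is positive near $1$. Then $\kappa_{l,v_0}$ has positive density at $df_l^0(v_0)$. So the symbol is positive at $(v_0,\xi_0)$, and nearby. All the symbols are non-negative, and compactness gives the finite list.

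Now suppose every $\beta_l(f_l)$ is non-zero. Then $(f_1,\dots,f_r)$ is $C^1$-close to $F^0$ and bounded in $C^2$. If the bumps are small enough, its least singular value is bounded below wherever it takes values in $\prod_l\operatorname{supp}\zeta_l$. Cover that region by boundedly many small balls, on each of which the map can be completed to a coordinate system. This shows that the image of the volume measure has bounded density on $\prod_l\operatorname{supp}\zeta_l$. Since $\hat w$ is integrable, Schur's test gives the bound $Ch^r$. □

Split the anchors into $r$ disjoint blocks of size $\lfloor N/r\rfloor$. Let $\hat A_l$ be the average of $A_l^{f_i}$ over block $l$.

**Lemma 10.** *Suppose $h\ge N^{-k}$ and that $\|A_1^{f_1}\odot\dots\odot A_r^{f_r}\|\le\Gamma$ always. Suppose also that $\theta=N^{-1}+\Gamma h^{-k}N^{-r}\le1$. Then, with probability at least $1-N^{-3}$,*
$$h^{-k}\big\|\hat A_1\odot\dots\odot\hat A_r-\bar A_1\odot\dots\odot\bar A_r\big\|\le C(\log N)^r\sqrt\theta.$$
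*This remains true if each $A_l^{f_i}$ is multiplied by $\mathbf 1\{\omega_i=1/h\}$ and the means are changed accordingly.*

*Proof.* Partition $M$ into $N^{O(1)}$ small cells, and evaluate the kernels at one point of each cell. This preserves positivity and pointwise products, and changes each kernel by at most $h^k/N$. We may therefore work with matrices and use (4) with $q=C\log N\ge3\log N$.

For $0\le j\le r$, put
$$Y_j=\hat A_1\odot\dots\odot\hat A_j\odot A_{j+1}\odot\dots\odot A_r,$$
where each unaveraged factor uses one feature from its own block. Let $y_j=(\mathbb E\|Y_j\|^q)^{1/q}$.

Given the other blocks, $Y_j$ is an average of i.i.d. positive semidefinite kernels, each with the unconditional law of $Y_{j-1}$. Their conditional mean is bounded pointwise by $|\bar A_j|$, so it has norm at most $Ch^k$. Applying (4) conditionally and then integrating gives
$$y_j\le C\big(h^k+qy_{j-1}/N\big).$$
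Hence $y_{r-1}/N\le Cq^{r-1}h^k\theta$.

Write $\mathbb E_l$ for expectation over block $l$. A further use of (4) bounds the $L^q$ norm of $\|Y_r-\mathbb E_rY_r\|$ by $Cq^rh^k\sqrt\theta$. Reordering the blocks gives the same bound for each $\mathbb E_l$. Finally,
$$Y_r-\mathbb EY_r=\sum_l\mathbb E_{l+1}\cdots\mathbb E_r\big(Y_r-\mathbb E_lY_r\big),$$
so Jensen's and Markov's inequalities finish the proof. The indicators preserve every property that we used. □

### 6.3 Approximating functions of the latent position

We treat two cases together. The frequencies $\omega_i$ are used in both, as auxiliary randomness in the first.

- In the *marginal case*, $\alpha_*=r/(k-r)$. An *admissible* function is a sum $G(x)=\sum_IG_I(x_I)$ over sets of at most $r$ anchors. Its *size* is $\sum_I(\sup|G_I|+\operatorname{Lip}G_I)$.
- In the *covariance case*, $\alpha_*=2/k$ and $r=2$. An admissible function is a linear combination of products of a sine or cosine of $\omega_ix_i$ with one of $\omega_jx_j$. Its size is the sum of the absolute coefficients, each multiplied by $\omega_i+\omega_j$.

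Call an anchor *tame* if it has non-zero weight in one of the probes of Lemma 9. Tame anchors are uniformly bounded in every $C^s$. We require admissible functions to involve only tame anchors. We write $G(F)$ for $u\mapsto G(F(u))$, and put $K=k^2$.

**Proposition 11.** *Let $1/k<\alpha'<\alpha_*$. There is $\gamma>0$ such that the following holds with probability at least $1-N^{-2}$. For each dyadic $h\in[N^{-\alpha'},N^{-1/(2k)}]$, there is a linear map $S_h$ from real functions on $M$ to admissible functions, such that $S_h\psi$ has size at most $N^K\|\psi\|_{L^2}$ and*
$$\|S_h\psi(F)-\Pi_h\psi\|_{L^2}\le N^{-\gamma}\|\psi\|_{L^2},\qquad\|S_h\psi(F)\|_{C^s}\le C_sN^Kh^{-s}\|\psi\|_{L^2}.$$

*Proof.* The kernel $\hat T_h=h^{-k}\hat A_1\odot\dots\odot\hat A_r$ depends on its first argument only through the values $f_i(u)$. Replacing these by $x_i$ turns $\hat T_h\psi$ into a function of $x$. We take real parts throughout.

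Whenever the basic probe is used, multiply it by $\mathbf 1\{\omega_i=1/h\}/\pi_h$, where $\pi_h=\mathbb P(\omega_i=1/h)\ge c(\log N)^{-2}$. This preserves its mean and costs only a power of $\log N$ in Lemma 10.

In the covariance case, use two basic probes and put $S_h=\hat T_hB_h$. Here $\Gamma=C$, so $\theta\le C(N^{-1}+N^{k\alpha'-2})$.

In the marginal case, let $\hat T_h$ be the sum over the tuples of Lemma 9(ii). Here $\Gamma=Ch^r$, so $\theta\le C(N^{-1}+N^{(k-r)\alpha'-r})$, and $\hat T_hB_h$ approximates $\Pi_h-\Pi_{2h}$. Let $h_*$ be the largest dyadic number not exceeding $N^{-1/(2k)}$. One basic probe, for which $\theta\le CN^{-1/2}$, gives an approximation $S_{h_*}$ of $\Pi_{h_*}$. Put
$$S_h=S_{h_*}+\sum_{h\le h'<h_*}\hat T_{h'}B_{h'},$$
where the sum is over dyadic $h'$.

In both cases we use Lemma 10 only $O(\log N)$ times, always with $\theta$ bounded by a negative power of $N$. This gives the first inequality. The size bound follows from $h^{-k-1}\le N^{K-1}$, which holds because $\alpha_*\le k-1$. Each derivative on $M$ costs a factor $C/h$, because the anchors are tame. □

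**Proposition 12.** *Let $1/k\le\alpha<\alpha_*$. With probability at least $1-N^{-2}$, every 1-Lipschitz $\psi$ on $M$ with mean zero has an admissible $G$ of size at most $CN^K$ such that $\|G(F)-\psi\|_\infty\le CN^{-\alpha}$.*

*Proof.* Fix $\alpha'\in(\alpha,\alpha_*)$ and take $\gamma$ from Proposition 11. Choose an integer $J$ with $2J\gamma\ge k(K+k)+k(k+2)$, and put $\eta=(\alpha'-\alpha)/(J+1)$. For $0\le j\le J$, let $h_j$ be dyadic and within a factor of two of $N^{-\alpha-j\eta}$. Define
$$\psi_0=\Pi_{h_0}\psi,\qquad\psi_j=\psi_{j-1}-S_{h_j}\psi_{j-1}(F),\qquad G=\sum_{j=1}^JS_{h_j}\psi_{j-1}.$$

We claim that $\|\psi_j\|_{L^2}\le CN^{-j\gamma}$ and that $\|\psi_j\|_{C^s}\le C_sN^Kh_j^{-s}$ for every $s$. For $j=0$ this follows from (2). If it holds for $j-1$, then (2) gives
$$\|\psi_{j-1}-\Pi_{h_j}\psi_{j-1}\|_\infty\le C_sN^{2K-\eta s}.$$
Taking $s$ large and applying Proposition 11 proves the claim for $j$, and also bounds the size of $G$.

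By considering a ball around a maximum point of $|\psi_J|$, we get
$$\|\psi_J\|_\infty^{k+2}\le C\|\psi_J\|_{C^1}^k\|\psi_J\|_{L^2}^2.$$
Our choice of $J$ now gives $\|\psi_J\|_\infty\le CN^{-k}$. Finally, $\psi-G(F)=(\psi-\psi_0)+\psi_J$, and $\|\psi-\psi_0\|_\infty\le Ch_0$. □

### 6.4 Returning to the manifold

The next result assigns a latent position to any vector $x$ that nearly satisfies certain additive equations.

**Proposition 13.** *Let $D\ge1$ be an integer. There is $s$ such that, with probability at least $1-N^{-2}$, there are a measurable map $u:\mathbb R^N\to M$ and a linear map*
$$\psi\longmapsto H\psi(x)=\operatorname{Re}\sum_{i\ \mathrm{tame}}a_i(\psi)\,e^{\mathrm i\omega_ix_i}$$
*with the following properties for all real $\psi$ with $\|\psi\|_{C^s}\le1$.*

*(i) $\sum_i\omega_i|a_i(\psi)|\le N$.*

*(ii) $\|H\psi(F)-\psi\|_\infty\le CN^{-D}$.*

*(iii) For every $x$, $|H\psi(x)-\psi(u(x))|\le N\mathcal E(x)+CN^{-D}$, where*
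$$\mathcal E(x)=|1-H1(x)|+\sum_{i\ \mathrm{tame}}|x_i-Hf_i(x)|.$$

*Proof.* Put $J=4D$ and $\eta=1/(20(k+1)J)$, and fix $s\ge(D+1)/\eta$. Let $h_0=1$. For $1\le j\le J$, let $h_j$ be dyadic and within a factor of two of $N^{-j\eta}$. Thus $h_j^{-k-1}\le CN^{1/20}$. We use the basic probe, and write $\beta_i^h=\beta(f_i)\mathbf 1\{\omega_i=1/h\}/\pi_h$.

*Step 1: a uniform bound.* For real linear functionals $\lambda,\lambda'$ on $C^s$ with $\|\lambda\|\le N$ and $\|\lambda'\|\le1$, consider
$$Z=\frac1N\sum_{i\le N}\beta_i^h\,\lambda'(f_i)^{\,l}\,e^{\mathrm i\lambda(f_i)/h},\qquad l\in\{0,1\},\quad h\in\{h_1,\dots,h_J\}.$$
Tame functions are bounded in every $C^{s'}$. Projecting onto the first $\lceil N^{1/20}\rceil$ eigenfunctions of $\mathcal L$ therefore moves them by at most $N^{-10}$ in $C^s$. It follows that the functionals have an $N^{-3}$-net, for the uniform distance on tame functions, with at most $\exp(N^{1/10})$ elements.

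The summands are bounded by $C(\log N)^2$. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-2}$,
$$|Z-\mathbb EZ|\le N^{-1/3}\qquad\text{for all }\lambda,\lambda',l,h.\tag{5}$$

Now $\lambda(f)=\langle g,\lambda(\phi)\rangle+\lambda(\tilde f)$, where $\lambda$ acts on $\phi$ coordinatewise. Also, $\lambda'(f)$ is affine in $g$ with bounded coefficients. Integrating over $g$ first gives
$$|\mathbb EZ|\le C\big(1+|\lambda(\phi)|/h\big)^{-k-3}.\tag{6}$$

*Step 2: construction.* Let $B_h$ be the parametrix for one basic probe, and set
$$S_h\psi(x)=\operatorname{Re}\frac{h^{-k}}N\sum_{i\le N}\beta_i^h\int e^{\mathrm i(x_i-f_i(v))/h}B_h\psi(v)\,dv.$$
Write $\mathrm{ev}_u$ for evaluation at $u$. Applying (5) with $l=0$ and $\lambda=\mathrm{ev}_u-\mathrm{ev}_v$ gives
$$\|S_h\psi(F)-\Pi_h\psi\|_\infty\le N^{-1/4}\|\psi\|_\infty.$$
Directly from the formula, $\|S_h\psi(F)\|_{C^s}\le N^{1/10}h^{-s}\|\psi\|_\infty$, and the coefficients of $S_h\psi$ satisfy
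$$\sum_i\omega_i|a_i|\le N^{1/10}\|\psi\|_\infty.\tag{7}$$

Put $\psi_0=\psi$, $\psi_j=\psi_{j-1}-S_{h_j}\psi_{j-1}(F)$ and $H\psi=\sum_{j=1}^JS_{h_j}\psi_{j-1}$. Induction using (2) gives $\|\psi_j\|_{C^s}\le CN^{1/10}h_j^{-s}$ and
$$\|\psi_j\|_\infty\le N^{-1/4}\|\psi_{j-1}\|_\infty+CN^{1-\eta s}\le CN^{-j/4}.$$
This proves (ii). Together with (7), it proves (i) with the better bound $CN^{1/10}$.

*Step 3: contraction.* Fix $x$, and define $\lambda(\psi)=H\psi(x)$, so that $\|\lambda\|\le CN^{1/10}$. Let $u=u(x)$ be a measurably chosen minimiser of $|\lambda(\phi)-\phi(u)|$. We must bound $t=\|\lambda-\mathrm{ev}_u\|$, and may assume that $t>0$.

Given $\|\psi\|_{C^s}\le1$, write
$$\psi=\psi(u)+\langle a,\phi-\phi(u)\rangle+\psi^\circ,$$
where $a\in d\phi(T_uM)$ is chosen to make $d\psi^\circ(u)=0$. Then $|a|+\|\psi^\circ\|_{C^s}\le C$ and $|\psi^\circ(v)|\le Cd(u,v)^2$. Since $\lambda(\phi)-\phi(u)$ is orthogonal to $a$,
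$$|\lambda(\psi)-\psi(u)|\le C\mathcal E(x)+|H\psi^\circ(x)|.\tag{8}$$

For $\tau\in[0,1]$, put $\lambda_\tau=\mathrm{ev}_u+\tau(\lambda-\mathrm{ev}_u)$ and $x_i^\tau=\lambda_\tau(f_i)$. The starting point $x^0$ is $F(u)$, so $|H\psi^\circ(x^0)|\le CN^{-D}$ by (ii). At the other end,
$$|H\psi^\circ(x)-H\psi^\circ(x^1)|\le CN^{1/10}\mathcal E(x).$$
Along the path, each tame coordinate moves by at most $Ct$. By (7), the terms with $j\ge2$ in $H\psi^\circ$ change by at most $CN^{1/10-1/4}t$.

It remains to treat the term $j=1$. Write $h=h_1$. By (3), $|B_h\psi^\circ(v)|\le C(h+d(u,v))^2$. The point $\phi(u)$ is a nearest point of $\phi(M)$ to every $\lambda_\tau(\phi)$, so
$$|\lambda_\tau(\phi)-\phi(v)|\ge\tfrac12|\phi(u)-\phi(v)|\ge c\,d(u,v).$$
Apply (5) and (6) with $l=1$ to the functionals $\lambda_\tau-\mathrm{ev}_v$ and $(\lambda-\mathrm{ev}_u)/t$. This gives
$$\begin{aligned}
\Big|\frac{d}{d\tau}S_h\psi^\circ(x^\tau)\Big|&\le\frac{Ct}{h^{k+1}}\int\Big[\Big(1+\frac{d(u,v)}h\Big)^{-k-3}+N^{-1/3}\Big]\big(h+d(u,v)\big)^2dv\\
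&\le C\big(h+N^{-1/4}\big)t.
\end{aligned}$$

Substituting into (8) and taking the supremum over $\psi$, we obtain
$$t\le CN^{1/10}\mathcal E(x)+CN^{-D}+o(1)\,t,$$
where the $o(1)$ is uniform in $x$. Absorbing the last term proves (iii). □

### 6.5 Proof of Theorem 3, Proposition 4 and Theorem 7(i)

We may assume that $\alpha\ge1/k$. First let $P$ be the image under $F$ of a law $\mu$ on $M$. Write $\Delta$ for $\Delta_r$ or $\Delta_{\rm cov}$ according to the case, and assume that $\Delta\le1$, since otherwise there is nothing to prove. In the covariance case, define $\deg_i$ using the pair discrepancies of Section 2.3.

Take $D=K+k+4$, take $s$ from Proposition 13, and put $R_i=1+\|f_i\|_{C^s}$.

*Choosing the anchors.* Call an ordered $N$-tuple of distinct features *good* if the conclusions of Propositions 12 and 13 hold for it. A given tuple is bad with probability at most $1/N$. By Markov's inequality, with probability at least $1-4/N_0$, at least half of the tuples are good for every dyadic $N\in[N_0,n]$. Choose $N_0$ large enough that $4/N_0\le\varepsilon/2$. With probability at least $1-\varepsilon/2$, we also have $n^{-1}\sum_iR_i^2\le C$. We work on these two events, which do not involve $P$ or $Q$.

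Fix a good tuple. Let $\delta_0$ be the largest discrepancy of a pair of anchors, and $\delta_*$ the largest discrepancy of a set of $r$ anchors. Let $\delta_i\ge\delta_0$ be the largest discrepancy of a pair drawn from the anchors and feature $i$.

*Drift away from the manifold.* For $i\in[n]$, let $e_i(x)=x_i-Hf_i(x)$. Under $P$, Proposition 13(ii) gives $|e_i|\le CR_iN^{-D}$. Since $e_i$ is additive, $e_i^2$ is a sum of functions of pairs.

In the marginal case, clip the term $x_i$ at $\pm2NR_i$. This changes neither $|e_i|\wedge1$ nor the values of $e_i$ under $P$. In both cases, Proposition 13(i) now gives
$$|\mathbb E_Qe_i^2-\mathbb E_Pe_i^2|\le CN^2R_i^2\delta_i.$$
Hence $\mathbb E_Q(|e_i|\wedge1)\le CR_i(N^{-D}+N\sqrt{\delta_i})$. The same argument applies to $1-H1$.

Tame anchors have $R_i\le C$, so summing gives $\mathbb E_Q(\mathcal E\wedge1)\le CN^2(N^{-D}+\sqrt{\delta_0})$. Applying Proposition 13(iii) to $f_i/R_i$, we conclude that for every $i\in[n]$,
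$$\mathbb E_Q\big(|x_i-f_i(u(x))|\wedge1\big)\le CR_iN^3\big(N^{-D}+\sqrt{\delta_i}\big).\tag{9}$$

*Drift along the manifold.* Let $\nu$ be the law of $u(x)$ under $Q$. Given a 1-Lipschitz $\psi$ with mean zero, take $G$ from Proposition 12. Then
$$\Big|\int\psi\,d(\mu-\nu)\Big|\le CN^{-\alpha}+|\mathbb E_PG-\mathbb E_QG|+\mathbb E_Q\big|G(x)-G(F(u(x)))\big|.$$
The middle term is at most $CN^K\delta_*$. The last is at most $CN^K$ times the sum of (9) over the tame anchors. By Kantorovich duality and the choice of $D$,
$$W_1(\mu,\nu)\le CN^{-\alpha}+CN^{K+4}\big(\delta_*+\sqrt{\delta_0}\big).\tag{10}$$

*The coupling.* Draw $x\sim Q$, couple $u(x)$ optimally to $u'\sim\mu$, and set $y=F(u')\sim P$. By (9) and (10),
$$\mathbb E\big(|x_i-y_i|\wedge1\big)\le CR_i\Big\{N^{-\alpha}+N^{K+4}\big(\delta_*+\sqrt{\delta_i}\big)\Big\}.$$
Now average these couplings over all good tuples. Bounding maxima by sums, the average of $\delta_*$ is at most $2N^r\Delta$. By (1), the average of $\delta_i$ is at most $2N^2(\Delta+\deg_i)$. With $K'=K+k+4$, the averaged coupling therefore satisfies
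$$\mathbb E\big(|x_i-y_i|\wedge1\big)\le CR_i\Big\{N^{-\alpha}+N^{K'}\sqrt{\Delta+\deg_i}\Big\}.\tag{11}$$

Proposition 4 follows by taking the largest dyadic $N\le\eta^{-1/\alpha}$. If this is below $N_0$, the claim holds after enlarging $C$.

Averaging (11) over $i$ and using the Cauchy–Schwarz inequality gives
$$W(P,Q)\le C\big(N^{-\alpha}+N^{K'}\sqrt\Delta\big).$$
Take the largest dyadic $N\le\min\{n,\Delta^{-1/(4K')}\}$, with the same proviso about $N_0$. We obtain $W(P,Q)\le C(n^{-\alpha}+\Delta^c)$ with $c=1/(4kK')$.

Finally, for a general $P$ in Theorem 3, move each point to a $\varrho$-nearest point of $\mathcal M$. This changes $W(P,Q)$ by at most $\sigma(P)$, and by (1) the same holds for $\Delta_r$. □

### 6.6 Proof of Corollary 5

The support of $P_{ij}$ is covered by $CR_iR_j\sqrt m$ squares of side $m^{-1/4}$. Comparing the empirical and true masses of these squares gives
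$$\mathbb E\,W(\hat P_{ij},P_{ij})\le C\sqrt{R_iR_j}\,m^{-1/4}.$$
So $\mathbb E\hat\Delta_2\le Cm^{-1/4}$ when $Q=P$. For any $Q$, convexity of $W$ gives $\mathbb E\hat\Delta_2\ge\Delta_2$.

Changing one observation changes $\hat\Delta_2$ by at most $1/m$. By McDiarmid's inequality, a deviation of $m^{-1/4}$ in a given direction has probability at most $e^{-\sqrt m}$. Take $C'=C+1$. If $C''$ is large enough, Theorem 3 gives $\Delta_2>(C'+1)m^{-1/4}$ under the alternative. □

### 6.7 Proof of Theorems 6 and 7(ii)

The first lemma uses a parameter count of the kind familiar from work on Hilbert's thirteenth problem [14]. The additional task is to make the resulting drift large in $W_1$.

**Lemma 14.** *Let $p_1,\dots,p_n$ be polynomials on $\mathbb R^k$ of degree at most $q$, where $q\ge1$, and let $r<k$. There are distributions $\mu,\nu$ on $[-1,1]^k$ under which every $r$ of the $p_i$ have the same joint law, and*
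$$W_1(\mu,\nu)\ge c_k\,q^{-1}n^{-r/(k-r)}.$$

*Proof.* Consider differential operators $\mathcal D=\sum_{|a|\le\ell}c_a(u)\partial^a$ with polynomial coefficients of degree at most $q\ell$. For $|I|=r$ and smooth $G$, the chain rule gives
$$\mathcal D\big[G(p_I)\big]=\sum_{|b|\le\ell}e_{I,b}\,(\partial^bG)(p_I).$$
Each $e_{I,b}$ is a polynomial of degree at most $2q\ell$. It depends linearly on $\mathcal D$ and not on $G$.

There are at least $\frac{(\ell+1)^k}{k!}\binom{q\ell+k}k$ unknown coefficients in $\mathcal D$. Requiring every $e_{I,b}$ to vanish imposes at most $n^r(\ell+1)^r2^k\binom{q\ell+k}k$ linear conditions. So for some $\ell\le C_kn^{r/(k-r)}$, a non-zero $\mathcal D$ annihilates every $G(p_I)$.

Put $E=(q+3)\ell$ and $\Lambda=C_1E$, where $C_1$ is a large integer. Let $\Theta=\prod_j(1-u_j^2)_+^{\Lambda+\ell}$. A non-zero operator of order at most $\ell$ cannot annihilate all monomials of degree at most $\ell$. So, writing $\mathcal D^*$ for the formal adjoint, $\psi=\mathcal D^*(\Theta u^a)$ is non-zero for some $|a|\le\ell$. It has the form
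$$\psi(u)=T(u)\prod_j(1-u_j^2)_+^\Lambda,$$
where $T$ has degree at most $E$ in each variable. Integration by parts gives $\int\psi\,G(p_I)=0$ for every $G$ and $I$. Let $\mu$ and $\nu$ be the normalised positive and negative parts of $\psi$. They have the required joint laws.

Next, restrict $\psi$ to a line parallel to an axis, so that $\psi(t)=T(t)(1-t^2)^\Lambda$ on $[-1,1]$. Bernstein's $L^1$ inequality [24] for the trigonometric polynomial $\psi(\cos\vartheta)$ says that
$$\int|\psi'|\,dt\le(E+2\Lambda)\int|\psi|\,(1-t^2)^{-1/2}\,dt.$$
Expanding in Legendre polynomials gives $\sup_{[-1,1]}|T|\le C_0^E\int_{-1/4}^{1/4}|T|$ for an absolute constant $C_0$. Hence, for $|t|\ge1/2$,
$$|\psi(t)|\le(3/4)^\Lambda(16/15)^\Lambda C_0^E\int|\psi|\le\int|\psi|,$$
provided that $C_1$ is large enough. Thus $\int|\psi'|\le CE\int|\psi|$ on every such line, and so $\|\nabla\psi\|_{L^1}\le CE\|\psi\|_{L^1}$.

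Finally, mollify $\operatorname{sign}\psi$ at scale $\eta=c/E$. The result is $C/\eta$-Lipschitz, and its integral against $\psi$ is at least
$$\|\psi\|_{L^1}-\eta\|\nabla\psi\|_{L^1}\ge\tfrac12\|\psi\|_{L^1}.$$
Therefore $W_1(\mu,\nu)\ge c/E$. □

**Lemma 15.** *Almost surely, for all large $n$, $\varrho(F(u),F(v))\ge c\,d(u,v)$ for all $u,v\in M$.*

*Proof.* Take $\tilde f^0$ in the $C^1$-support of $\tilde f$. The functions $\tilde f^0,\tilde f^0+\phi_1,\dots,\tilde f^0+\phi_p$ all lie in the $C^1$-support of $f$. Since $\phi$ is an embedding, there is $c_0>0$ such that, for any $u$ and $v$, one of these functions changes by at least $2c_0d(u,v)$ between them. Every feature within $c_0$ of that function in Lipschitz norm changes by at least $c_0d(u,v)$. By the strong law, a positive fraction of the features lie this close to each of the $p+1$ functions. □

*Proof of Theorem 6.* Identify $[-1,1]^k$ with part of a chart of $M$. We may assume that $D>\alpha$. Choose $0<\eta<\alpha-r/(k-r)$, and put $q=\lceil n^\eta\rceil$.

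Jackson's theorem [24] gives polynomials $p_i$ of degree at most $q$ with $|f_i-p_i|\le C_sq^{-s}\|f_i\|_{C^s}$ on the cube. Take $s>D/\eta$. By the strong law, for large $n$ the map $(p_1,\dots,p_n)$ is uniformly within $n^{-D}$ of $F$ in the distance $\varrho$.

Let $P$ and $Q$ be the images under this map of the distributions from Lemma 14. Their $r$-wise marginals agree, and $\sigma(P),\sigma(Q)\le n^{-D}$. By Lemma 15,
$$W(P,Q)\ge c\,n^{-\eta-r/(k-r)}-2n^{-D}\ge n^{-\alpha}.$$
For polynomial features, take $p_i=f_i$ with $q$ fixed. □

*Proof of Theorem 7(ii).* Call the map $\mathcal S$. Choose $L+2$ points of $M$ at mutual distances at least $cL^{-1/k}$. The set
$$\Big\{a\in\mathbb R^{L+2}:\ \sum_ja_j=0,\ \sum_j|a_j|=2\Big\}$$
is homeomorphic to the $L$-sphere by an odd map. For $a$ in this set, let $P_a$ be the distribution that places the positive part of $a$ on the images of the chosen points under $F$.

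The map $a\mapsto\mathcal S(P_a)-\mathcal S(P_{-a})$ is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. The distributions $P_a$ and $P_{-a}$ have disjoint supports, so Lemma 15 gives $W(P_a,P_{-a})\ge c'L^{-1/k}$. □
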